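\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs,url}

\title{Subexponential Local Search in Hamming Balls:\\ Conditional Dichotomies after ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ball}{\textsf{Ball}}
\newcommand{\wball}{\textsf{WeightedBall}}
\newcommand{\pball}{\textsf{PromiseBall}}
\newcommand{\mo}{\textsf{MinOnes}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bo}{\mathbf o}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\maketitle

\begin{abstract}
Local search for $k$-SAT rests on one primitive: looking for a solution within Hamming distance $r$ of a given assignment. We determine for which constraints this can be done in time $2^{o(r)}$ times a polynomial. Our algorithms use the recently announced subexponential algorithm for weighted $\#k$-SAT as a black box, and our lower bounds assume $\FPT\ne\Wone$.

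When variables carry weights given in unary, we classify every finite constraint language over every finite domain: the search is subexponential if and only if the language has a near-unanimity polymorphism. For Boolean languages the same criterion holds without weights. For Boolean balls centered at the all-zero assignment, the search is subexponential if and only if the language is zero-valid, Horn or mergeable. These are exactly the cases with a polynomial kernel in the classification of Kratsch and Wahlstr\"om. Finally, over every finite domain, the promise version used by Sch\"oning's algorithm is subexponential only if the underlying satisfiability problem is in P.
\end{abstract}

\section{Introduction}

Given a system of constraints, an assignment $\alpha$ and a radius $r$, is there a solution that differs from $\alpha$ in at most $r$ variables? For bounded arity and domain, branching on a violated constraint answers this question in time $2^{O(r)}$ times a polynomial. Deterministic local search for $k$-SAT combines such a routine with a code that covers the search space by balls.

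Manuscripts released in October 2026 solve $k$-SAT in time $2^{o(n)}$, refuting the Exponential Time Hypothesis (ETH); see \cite{openai,gaspers}. This gives no bound in terms of the radius, which may be far smaller than $n$. We ask when the search in a ball becomes subexponential as well.

\subsection{Brief Review of Ball Search}

If a $k$-CNF has a solution within distance $r$, Sch\"oning's random walk \cite{schoning} finds some solution with probability about $(k-1)^{-r}$. Dantsin et al.\ \cite{dantsin} introduced deterministic ball search with covering codes. Kutzkov and Scheder \cite{ks} searched a ball for $3$-SAT in time $O^*(2.562^r)$. Moser and Scheder \cite{ms} reached $(k-1)^{r+o(r)}$ for the promise version, in which the solution returned may lie outside the ball.

Liu \cite{liu}, and then Cui, Liu and Yu \cite{cly}, kept this routine and improved the code. They use chains and blocks of overlapping clauses, and the latter paper obtains the base $1.32736$ for $3$-SAT. Their theme, that the way constraints overlap governs the cost of local search, is our starting point. We apply it to the search inside one ball.

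The ball around the all-zero assignment has also been studied under the name Min Ones. Kratsch and Wahlstr\"om \cite{kw} showed that it has a polynomial kernel for zero-valid, Horn and mergeable Boolean languages, and for no other finite Boolean language unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Behrisch et al.\ \cite{bhms} classified the approximability of the Boolean problem with an arbitrary center.

\subsection{The Work of Kundu et al.}

Kundu, Panolan, Saurabh, Xue and Zehavi \cite{kundu} settle two cases of our question. Given subexponential $3$-SAT, they solve $k$-Hitting Set, which is Min Ones for positive clauses, in time $2^{o(r)}$ times a polynomial. They also show that such a bound for Min Ones $3$-SAT would imply $\FPT=\Wone$. So both behaviors occur after ETH. We locate the boundary between them.

\subsection{Our Contribution}

Fix a finite set $\Gamma$ of nonempty relations over a finite domain $D$. The input is a formula $F$, that is, a conjunction of constraints from $\Gamma$, together with a center $\alpha$ and a radius $r$. We study four problems.
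\begin{itemize}
\item $\ball(\Gamma)$: does $F$ have a solution within distance $r$ of $\alpha$?
\item $\wball(\Gamma)$: the input also has positive integer weights on the variables and a budget $B$, all in unary. Is there a solution within distance $r$ whose changed variables have total weight at most $B$?
\item $\mo(\Gamma)$: the case of $\ball(\Gamma)$ with $D=\{0,1\}$ and $\alpha=0$.
\item $\pball(\Gamma)$: accept if there is a solution within distance $r$, and reject if there is no solution at all.
\end{itemize}
A problem is \emph{subexponential} if it has a deterministic algorithm with running time $2^{r/g(r)}|I|^{O(1)}$, where $|I|$ is the input length and $g$ is positive, computable, nondecreasing and unbounded. We call it \emph{hard} if this would imply $\FPT=\Wone$.

We show that $\wball$ and $\pball$ over any finite domain, and $\ball$ and $\mo$ over the Boolean domain, are always subexponential or hard. We do not classify unweighted $\ball$ over larger domains.

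\paragraph{Dependence on the refutation of ETH.}
Our subexponential algorithms call Theorem~\ref{thm:sat}, which is taken from a preprint of Gaspers \cite{gaspers}. The reductions to that theorem and all hardness proofs are independent of it.

\subsection{Our Concrete Results}

The algebraic terms are defined in \S\ref{sec:poly}. In the running times, $c>0$ is a constant depending on $\Gamma$.

\begin{theorem}[All finite domains]\label{thm:main}
If $\Gamma$ has a near-unanimity polymorphism then, given Theorem~\ref{thm:sat}, $\wball(\Gamma)$ is solvable deterministically in time $2^{O(r/\log^c r)}|I|^{O(1)}$. Otherwise $\wball(\Gamma)$ is hard.
\end{theorem}

\begin{theorem}[Boolean domain, no weights]\label{thm:bool}
Let $D=\{0,1\}$. Given Theorem~\ref{thm:sat}, the same time bound holds
\begin{enumerate}
\item[(a)] for $\ball(\Gamma)$, if $\Gamma$ has a near-unanimity polymorphism;
\item[(b)] for $\mo(\Gamma)$, if $\Gamma$ is zero-valid, Horn or mergeable.
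\end{enumerate}
In all other cases the respective problem is hard.
\end{theorem}

\begin{theorem}[Promise version]\label{thm:promise}
If satisfiability of $\Gamma$-formulas is in $\mathrm P$, then so is $\pball(\Gamma)$. Otherwise $\pball(\Gamma)$ is hard.
\end{theorem}

Under the assumptions above and $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, part (b) says that a Min Ones problem is subexponential exactly when it has a polynomial kernel. The kernel alone does not give the algorithm: running Theorem~\ref{thm:sat} on $r^2$ variables is slower than plain branching. Table~\ref{tab} lists some examples.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Language & $\pball$ & $\mo$ & $\ball$, $\wball$\\
\midrule
$2$-SAT & P & subexponential & subexponential\\
$x\vee y\vee z$ and $x\to y$ & P & subexponential & subexponential\\
Horn $3$-SAT & P & P & hard\\
$x\oplus y\oplus z=1$ & P & subexponential & hard\\
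$3$-XOR, both parities & P & hard & hard\\
Positive $1$-in-$3$-SAT & hard & subexponential & hard\\
$3$-SAT & hard & hard & hard\\
\bottomrule
\end{tabular}
\caption{The classification on familiar Boolean languages.}\label{tab}
\end{table}

\subsection{Our Main Technique}

For the algorithms, we list a subexponential number of sets of nearly linear size, one of which contains all variables that need to change. Each set is then searched by the SAT algorithm. With a near-unanimity polymorphism this is a hitting set problem. For mergeable languages we sparsify $k+1$ times, where $k$ is the arity, and obtain $k+1$ disjoint layers of variables. Every constraint misses a layer. We show that this leaves only fixed implications outside the layers.

For the lower bounds, we build chains along which a change can travel while all other variables stay at the center. A chain of length $\log N$ in a binary tree selects one of $N$ objects. Hence a ball of radius $O(t^2\log N)$ can encode a $t$-clique of an $N$-vertex graph. The main step is to extract such chains from an arbitrary language with no near-unanimity polymorphism. We obtain a gadget that acts as an edge of a cut problem, and we choose weights under which a light cut must follow chains to their ends.

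Several ingredients come from earlier work. The sparsification procedure is that of Impagliazzo, Paturi and Zane \cite{ipz}, and a version measured by the solution size appears in \cite{kundu}. Dalmau, Krokhin and Manokaran \cite{dkm} used Barto's theorem \cite{barto} to derive hardness of approximation from the absence of near-unanimity. Selection trees of logarithmic cost, and the extraction of Boolean gadgets in \S\ref{sec:mohard}, follow \cite{kw}.

\section{Preliminaries}

\subsection{Notations}

\paragraph{Assignments.} Hamming distance is denoted by $d$. A variable is \emph{changed} if its value differs from the center. We identify a Boolean assignment with its set of true variables. A variable may occur several times in a constraint.

\paragraph{Definability.} A relation is \emph{definable} if it is the projection of the solution set of a $\Gamma$-formula to a list of distinct variables. The other variables are \emph{auxiliary}, and each use of the relation gets fresh copies of them. It is \emph{definable with constants} if the formula may also contain elements of $D$ in place of variables.

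\paragraph{Time Complexity.} Hidden constants depend only on $\Gamma$ or on the stated arity $k$, and logarithms are binary. We assume $r\ge2$. An \emph{$(L,s)$-list} is a family of $2^{O(s/L)}$ sets, each of size at most $L^{O(1)}s$, produced deterministically in time $2^{O(s/L)}(|I|Ls)^{O(1)}$. Here $L\ge2$ is an integer parameter.

\subsection{Preliminaries for Polymorphisms}\label{sec:poly}

An operation $f:D^m\to D$ is a \emph{polymorphism} of $\Gamma$ if each relation of $\Gamma$ is closed under applying $f$ coordinatewise. It is \emph{idempotent} if $f(a,\dots,a)=a$ for all $a$. It is a \emph{near-unanimity} operation if $m\ge3$ and it returns $a$ whenever at least $m-1$ of its arguments equal $a$.

\begin{theorem}[Barto \cite{barto}]\label{thm:barto}
Suppose that the finite language $\Gamma$ has ternary polymorphisms $j_0,\dots,j_n$, where $j_0$ and $j_n$ are the first and third projections, such that for all $a,b\in D$,
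\begin{align*}
j_i(a,b,a)&=a &&\text{for all } i,\\
j_i(a,a,b)&=j_{i+1}(a,a,b) &&\text{for even } i<n,\\
j_i(a,b,b)&=j_{i+1}(a,b,b) &&\text{for odd } i<n.
\end{align*}
Then $\Gamma$ has a near-unanimity polymorphism.
\end{theorem}

A Boolean language is \emph{zero-valid} if all its relations contain the all-zero tuple, and \emph{Horn} if all are closed under $\wedge$. It is \emph{mergeable} if all have the following property.

\begin{definition}[Mergeable relation]
Split the positions of $R$ into a \emph{core} and a \emph{petal}, and write tuples as $(c,p)$. The relation is mergeable if, for every such split,
\[
(c,p),\ (c,0),\ (c',p'),\ (c',0)\in R\quad\Longrightarrow\quad(c,p\wedge p')\in R.
\]
\end{definition}

The definition in \cite{kw} asks that $a\wedge(b\vee a')\in R$ whenever $a,b,a',b'\in R$ satisfy $a\wedge b'\le b\le a$ and $a'\wedge b\le b'\le a'$. It is the same condition, with the support of $b\vee b'$ as the core.

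\subsection{The Subexponential SAT Algorithm}

We need the following special case of Theorem~34 of \cite{gaspers}.

\begin{theorem}[Weighted counting \cite{gaspers}]\label{thm:sat}
Fix $k$. Take a $k$-CNF on $N$ variables, each labeled by an element of a commutative ring in which $2^{N+1}=0$. Consider the sum, over all solutions, of the product of the labels of the true variables. After reading the input, this sum can be computed deterministically with $2^{O(N\log\log N/\sqrt{\log N})}$ operations, counting a ring operation as one.
\end{theorem}

\begin{lemma}[Searching a list]\label{lem:search}
Let $F$ be a $k$-CNF with weights $w$ and budget $B$ in unary. Call a solution \emph{feasible} if it has size at most $r$ and weight at most $B$. Suppose that for every $L$ we can produce an $(L,r)$-list such that, if a feasible solution exists, some listed set contains one. Then its existence can be decided in time $2^{O(r/\log^c r)}|I|^{O(1)}$ for some $c>0$.
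\end{lemma}

\begin{proof}
For each listed set $U$, fix the variables outside $U$ to $0$. Apply Theorem~\ref{thm:sat} over the ring $(\mathbb Z/2^{|U|+1})[X,Y]/(X^{r+1},Y^{B+1})$, labeling $v$ by $XY^{w(v)}$. Each coefficient counts at most $2^{|U|}$ solutions, so the sum is nonzero exactly when $U$ contains a feasible solution. Ring operations take polynomial time.

If the sets have size at most $L^ar$ with $a\ge1$, take $L=\max\{2,\lfloor(\log r)^{1/(4a)}\rfloor\}$. Then $|U|=O(r\log^{1/4}r)$, and each of the $2^{O(r/L)}$ calls uses $2^{O(r/\log^{1/5}r)}$ operations.
\end{proof}

\subsection{The Sparsification Procedure}

We include a proof of the form of sparsification that we use; compare \cite{ipz,kundu}.

\begin{lemma}[Sparsification]\label{lem:sparse}
Let $\mathcal H$ be a family of nonempty sets of size at most $k$, where $k\ge2$. For all $L\ge2$ and $s\ge1$ there is an $(L,s)$-list with the following property. For every hitting set $T$ of $\mathcal H$ with $|T|\le s$, there is a listed set $U$ such that $T\cap U$ also hits $\mathcal H$.
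\end{lemma}

\begin{proof}
Put $\theta_1=L^2$ and $\theta_i=4\sum_{h=1}^{i-1}\theta_h\theta_{i-h}$, so $\theta_i=O(L^{2i})$. Call the members of the current family edges. At all times we discard any edge that properly contains another.

A pair $(j,Y)$ with $0<|Y|<j$ is \emph{heavy} if at least $\theta_{j-|Y|}$ edges of size $j$ contain $Y$. While a heavy pair exists, choose one with $j$ smallest and then $|Y|$ largest, and branch. The \emph{heart step} adds the edge $Y$. The \emph{petal step} adds $e\setminus Y$ for every edge $e\supseteq Y$ of size $j$. Added edges are called \emph{new}.

Follow the branch that takes the heart step when $T$ meets $Y$ and the petal step otherwise. Along it, $T$ remains a hitting set.

We claim that each set $Z$ with $0<|Z|<i$ always lies in fewer than $2\theta_{i-|Z|}$ new edges of size $i$. Consider a step that adds edges of size $i$. Since $i<j$, fewer than $\theta_{i-|Z|}$ edges of size $i$ contain $Z$ before the step. A heart step adds at most one. A petal step adds fewer than $\theta_{i-|Z|}$, since otherwise $(j,Y\cup Z)$ would be heavy. This proves the claim.

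Let $A_i$ count the edges of size $i$ ever added on the branch. New singletons are never discarded and lie in $T$, so $A_1\le s$. A larger new edge either survives and meets $T$, or is discarded because of a smaller new edge. Hence, by induction,
\[
A_i\le2\theta_{i-1}s+\sum_{h<i}2\theta_{i-h}A_h\le\theta_is/L^2 .
\]
The branch therefore has at most $\ell=k\theta_{k-1}s$ steps. A petal step that adds edges of size $i$ adds at least $\theta_i$ of them, so there are at most $q=ks/L^2$ petal steps. We explore only branches within these two bounds. Their number is at most $(e\ell/q)^q=2^{O(s/L)}$.

When no heavy pair remains, let $U$ be the union of the edges. Every vertex lies in at most $k\theta_{k-1}$ edges, so on the branch of $T$ we have $|U|\le k^2\theta_{k-1}s$. We list $U$ whenever this bound holds. Every original edge contains a final edge, so $T\cap U$ hits $\mathcal H$.
\end{proof}

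\subsection{The Source of Hardness}

Deciding whether an $N$-vertex graph has a clique of size $t$ is $\Wone$-complete. So is the multicolored version, which asks for one vertex from each of $t$ given classes \cite{book}. We assume $2\le t\le N$.

\begin{lemma}\label{lem:hard}
A problem is hard if one of these clique problems reduces to it in polynomial time with $r\le Ct^2\log N$ for a constant $C$.
\end{lemma}

\begin{proof}
If $g(r)\ge Ct^2$, then $2^{r/g(r)}\le N$. Otherwise $r$ is bounded by a computable function of $t$. In both cases the clique problem is solved in fixed-parameter time.
\end{proof}

\section{Warmup: Near-Unanimity Languages}

We first prove the algorithmic parts of Theorems~\ref{thm:main} and~\ref{thm:bool}(a). The next lemma is a direct use of the Baker--Pixley property \cite{bp}. For $2$-SAT it is the known reduction to Vertex Cover \cite{gp}.

\begin{lemma}\label{lem:nu}
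Suppose $\Gamma$ has a near-unanimity polymorphism $f$ of arity $k+1$. Let $\mathcal H$ consist of the sets $X$ of at most $k$ variables such that no solution of $F$ agrees with $\alpha$ on $X$. Then a set $T$ hits $\mathcal H$ if and only if some solution agrees with $\alpha$ outside $T$.
\end{lemma}

\begin{proof}
If such a solution exists, no member of $\mathcal H$ avoids $T$. Conversely, let $T$ hit $\mathcal H$. We show by induction on $|X|$ that for every $X$ disjoint from $T$, some solution agrees with $\alpha$ on $X$. For $|X|\le k$ this holds because $X\notin\mathcal H$. Otherwise choose distinct $v_0,\dots,v_k\in X$, and solutions $\beta_i$ that agree with $\alpha$ on $X\setminus\{v_i\}$. Then $f(\beta_0,\dots,\beta_k)$ is a solution that agrees with $\alpha$ on $X$.
\end{proof}

Satisfiability with constants is in P for these languages \cite{jcc}, so $\mathcal H$ is computable in polynomial time. If $F$ is unsatisfiable, we reject. Otherwise we view $\mathcal H$ as a positive $k$-CNF and look for a hitting set of size at most $r$ and weight at most $B$. If $T$ is one, then so is the set $T\cap U$ from Lemma~\ref{lem:sparse}. Lemma~\ref{lem:search} now gives the claimed running time.

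\section{The Lower Bound for All Other Languages}

In this section $\Gamma$ has no near-unanimity polymorphism, and in particular $|D|\ge2$. We complete the proof of Theorem~\ref{thm:main}.

\subsection{Links}

A \emph{word} is a tuple over $D$ indexed by the pairs $(a,b)\in D^2$ with $a\ne b$. Let $\bx$ and $\by$ be the words $(a,b)\mapsto a$ and $(a,b)\mapsto b$. Let $P$ be the set of words $g(\bx,\by)$, where $g$ is a binary idempotent polymorphism. A \emph{block} is a tuple of variables that holds a word.

\begin{lemma}[Link]\label{lem:link}
There are a set $A\subseteq P$ containing $\bx$, words $\bo\in P\setminus A$ and $c^*\in P$ with $\kappa:=d(c^*,\bx)\ge1$, and a relation $\Lambda\subseteq P^3$ definable with constants, such that:
\begin{enumerate}
\item[(L1)] $\Lambda(\bx,\bo,\bo)$ holds, and $\Lambda(\bx,p,q)$ holds for all $p,q\in A$;
\item[(L2)] $\Lambda(c^*,p,\bo)$ holds for all $p\in A$;
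\item[(L3)] if $\Lambda(c,p,q)$ holds and exactly one of $p,q$ lies in $A$, then $d(c,\bx)\ge\kappa$.
\end{enumerate}
\end{lemma}

We call the first argument the \emph{control}. A chain of links stays inside $A$ until one of its controls is changed.

\begin{proof}
Let
\[
T=\bigl\{\bigl(f(\bx,\by,\bx),\,f(\bx,\bx,\by),\,f(\bx,\by,\by)\bigr):\ f\text{ a ternary idempotent polymorphism}\bigr\}\subseteq P^3 .
\]
This relation is definable with constants. Take one variable for each value $f(a,b,c)$, and replace $f(a,a,a)$ by the constant $a$. For each $R\in\Gamma$ and each three tuples of $R$, require their image to lie in $R$. The coordinates of $T$ are the values $f(a,b,a)$, $f(a,a,b)$ and $f(a,b,b)$ with $a\ne b$, and these are distinct variables.

Draw an arc $p\to q$ on $P$ whenever $(\bx,p,q)\in T$. Every word $g(\bx,\by)$ has a loop, given by $f(u,v,w)=g(u,w)$. Write $p\equiv q$ if $p$ and $q$ are weakly connected. Because of the loops, $p\equiv q$ holds exactly when some walk of length $2|P|$ from $p$ to $q$ uses arcs alternately forwards and backwards, starting forwards. So $\equiv$ is definable with constants.

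Suppose $\bx\equiv\by$, and let $j_1,\dots,j_{2|P|}$ witness the arcs of such a walk. Put the first projection before them and the third projection after them. This sequence satisfies the identities of Theorem~\ref{thm:barto}: for $a\ne b$ by construction, and for $a=b$ by idempotence. That contradicts our assumption on $\Gamma$. Hence the $\equiv$-class $A$ of $\bx$ does not contain $\by$.

Call $(c,p,q)\in T$ \emph{crossing} if exactly one of $p,q$ lies in $A$. The second projection gives the crossing triple $(\by,\bx,\by)$. Choose a crossing triple $(c^*,p^*,q^*)$ with $\kappa=d(c^*,\bx)$ minimum. No triple with control $\bx$ is crossing, so $\kappa\ge1$. After exchanging the last two arguments of $T$ if necessary, which does not change $\equiv$, we have $p^*\in A$. Put $\bo=q^*$ and
\[
\Lambda(c,p,q)\iff\exists p',q':\ p\equiv p',\ \ (c,p',q')\in T,\ \ q'\equiv q .
\]
The loops give (L1), the chosen triple gives (L2), and its minimality gives (L3).
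\end{proof}

\subsection{A Network of Chains}

Let $G$ have $N$ vertices and $m\ge\binom t2$ edges, with no isolated vertex. Take a binary tree of depth $O(\log N)$ with root $s$, whose leaves are the vertices of $G$. Below each vertex $v$, attach a binary tree of depth $O(\log N)$ with one new leaf for each edge at $v$. Direct the arcs away from $s$. Give each arc $a$ a capacity $\omega(a)$ equal to the number of leaves below it. Finally, identify the two leaves that belong to each edge of $G$.

For a set $X$ of nodes, let $\omega(\partial X)$ be the total capacity of the arcs with exactly one end in $X$. Put $m^*=2\bigl(m-\binom t2\bigr)$.

\begin{lemma}[Light cuts]\label{lem:cut}
\begin{enumerate}
\item[(a)] If $G$ has a $t$-clique, there is a set $X\ni s$ of $O(t^2\log N)$ nodes that contains exactly $t$ vertices of $G$, has no entering arc, and satisfies $\omega(\partial X)=m^*$.
\item[(b)] If $X\ni s$ contains at most $t$ vertices of $G$ and $\omega(\partial X)\le m^*$, then $G$ has a $t$-clique.
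\end{enumerate}
\end{lemma}

\begin{proof}
For each edge $uv$ of $G$, the two paths from $s$ to its leaf form a closed walk through $s$, $u$ and $v$. The capacity of an arc is the number of times these walks use it. So $\omega(\partial X)$ is the total number of times they cross the boundary of $X$.

For (a), let $X$ be the union of the walks of the clique edges. It contains all parents of its nodes, so no arc enters it. The walks of clique edges do not cross. For any other edge, each of its two paths crosses exactly once.

For (b), the walk of an edge with an endpoint outside $X$ crosses at least twice. So at least $\binom t2$ edges have both endpoints in $X$, and they span at most $t$ vertices.
\end{proof}

\subsection{Combining the Two Constructions}

\begin{proof}[Proof of Theorem~\ref{thm:main}, hardness]
We build an instance of $\wball(\Gamma)$ from the network. The integers $W$, $r$ and $B$ are chosen below.

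\emph{Formula.} Each node other than $s$ gets a block, and $s$ holds the constant word $\bx$. Each arc $a=(u,v)$ gets its own control block $c_a$ and the link $\Lambda(c_a,u,v)$. Each vertex $v$ of $G$ also gets $W$ \emph{ballast} links $\Lambda(\bx,v,z)$, each with a fresh block $z$. Every constant from $D$ is represented by one variable.

\emph{Center.} Controls hold $\bx$, all other blocks hold $\bo$, and the variable of a constant holds that constant. The auxiliary variables of each link hold a fixed witness for $\Lambda(\bx,\bo,\bo)$.

\emph{Weights.} Each variable of $c_a$ has weight $(r+1)\omega(a)$. Variables of constants have weight $B+1$, so they never change. All other variables have weight $1$.

\emph{Parameters.} For $p\in A$, let $\lambda(p)$ be the least number of changes, among $z$ and the auxiliary variables, needed to satisfy one ballast link when $v$ holds $p$. It is finite by (L1) and positive by (L3). Let $\lambda=\lambda(p_0)$ be its minimum over $A$.

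Nodes have bounded degree. So we can choose $W=O(t^2\log N)$ such that, for every set $X$ constructed in Lemma~\ref{lem:cut}(a), the links of the arcs touching $X$ involve fewer than $W$ variables. Set
\[
r=t\lambda W+W-1,\qquad B=\kappa(r+1)m^*+r .
\]
All numbers are polynomial in $N$, and $r=O(t^2\log N)$.

\emph{Completeness.} Suppose $G$ has a $t$-clique, and take $X$ from Lemma~\ref{lem:cut}(a). Give the word $p_0$ to the nodes of $X\setminus\{s\}$, and the control $c^*$ to the arcs leaving $X$. By (L1) and (L2), the links of the arcs touching $X$ can be satisfied by resetting their auxiliary variables. Each ballast link at a clique vertex is satisfied with $\lambda$ changes. All other links remain at the center and are satisfied.

At most $r$ variables change. The changed control variables weigh $\kappa(r+1)m^*$ in total, and the rest weigh at most $r$.

\emph{Soundness.} Take a solution within radius $r$ and budget $B$. Let $X$ be the set of nodes whose word lies in $A$, so $s\in X$. Each vertex of $G$ in $X$ causes at least $\lambda W$ changes in its own ballast. Since $(t+1)\lambda W>r$, there are at most $t$ such vertices.

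By (L3), the changed control variables weigh at least $\kappa(r+1)\,\omega(\partial X)$. As $B<\kappa(r+1)(m^*+1)$, we get $\omega(\partial X)\le m^*$. Lemma~\ref{lem:cut}(b) gives a $t$-clique, and Lemma~\ref{lem:hard} finishes the proof.
\end{proof}

\section{A Subexponential Algorithm for Mergeable Languages}

We turn to the algorithm of Theorem~\ref{thm:bool}(b). The zero-valid case is trivial. A satisfiable Horn formula has a least solution, which unit propagation finds. So let $\Gamma$ be mergeable, with arities at most $k$, where $k\ge2$. A $\Gamma$-formula can be written as a $k$-CNF on the same variables. By Lemma~\ref{lem:search}, it suffices to prove the following.

\begin{lemma}\label{lem:merge}
For every $L\ge2$ there is an $(L,r)$-list such that each inclusion-minimal solution $S$ with $|S|\le r$ is contained in a listed set.
\end{lemma}

Fix such a solution $S$ for the analysis.

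\subsection{Constructing the Layers}

We list sequences $\varnothing=U_0\subseteq U_1\subseteq\dots\subseteq U_{k+1}$ of variable sets. Given $U_i$, form a family $\mathcal H_i$ of sets of literals as follows. Consider each constraint, and each assignment to its variables that violates it and has all its true variables in $U_i$. Add the clause that forbids this assignment.

Apply Lemma~\ref{lem:sparse} to $\mathcal H_i$ with $s=r+|U_i|$ and parameter $L\lceil s/r\rceil$. For each listed set, obtain $U_{i+1}$ by adding the variables of its literals to $U_i$. There are $2^{O(r/L)}$ sequences in total, and by induction $|U_{k+1}|\le L^{O(1)}r$.

The set $S\cup\{\bar u:u\in U_i\setminus S\}$ hits $\mathcal H_i$ and has size at most $s$. So there is a sequence in which, for every $i\le k$, each clause of $\mathcal H_i$ is satisfied by $S$ through a variable of $U_{i+1}$. Call this sequence \emph{good}.

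In any sequence, each constraint has no variable in at least one of the $k+1$ layers $U_{i+1}\setminus U_i$. Take the first such $i$. The \emph{core} of the constraint consists of the positions whose variables lie in $U_i$, and its \emph{petal} consists of the rest. This split depends only on the sequence.

\begin{lemma}\label{lem:zero}
In a good sequence, if $S$ gives a constraint with relation $R$ the tuple $(c,p)$, then $(c,0)\in R$.
\end{lemma}

\begin{proof}
Otherwise the clause forbidding $(c,0)$ belongs to $\mathcal H_i$. The solution $S$ falsifies all its core literals, so it satisfies the clause through a petal variable in $U_{i+1}$. That variable lies in $U_{i+1}\setminus U_i$, contrary to the choice of $i$.
\end{proof}

\subsection{Only Implications Remain}

For each constraint, let $R^*=\{(c,p)\in R:(c,0)\in R\}$. For petal positions $a$ and $b$, draw an arc from the variable at $a$ to the variable at $b$ if every tuple of $R^*$ with a $1$ at $a$ also has a $1$ at $b$. Let $\cl(X)$ be the set of variables reachable from $X$, including $X$. In a good sequence, Lemma~\ref{lem:zero} gives $\cl(S)=S$. Write $U=U_{k+1}$.

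\begin{lemma}\label{lem:closure}
In a good sequence, $S=\cl(S\cap U)$.
\end{lemma}

\begin{proof}
Let $S'=\cl(S\cap U)\subseteq S$. By minimality it suffices to show that $S'$ is a solution. Fix a constraint. Its core variables lie in $U$, so $S$ and $S'$ give it tuples $(c,p)$ and $(c,p')$ with the same core and $p'\le p$. We know that $(c,p),(c,0)\in R$.

For a position $a$ where $p'$ is $1$, let $p_a$ be the meet of the petals of all tuples of $R^*$ with a $1$ at $a$. One of these petals is $p$. Merging $(c,p)$ with the other tuples in turn shows that $(c,p_a)\in R$. Since $S'$ is closed under arcs, $p_a\le p'$. Hence $p'$ is the join of the tuples $p_a$, or is $0$.

It remains to show that $(c,q_1),(c,q_2)\in R$ and $q_1,q_2\le p$ imply $(c,q_1\vee q_2)\in R$. Merging first gives $(c,q_1\wedge q_2)\in R$. Now move the support of $q_1$ into the core. Setting the new petal to zero turns $(c,p)$ into $(c,q_1)$, and turns $(c,q_2)$ into $(c,q_1\wedge q_2)$. Both lie in $R$. So we may merge $(c,p)$ with $(c,q_2)$ under the new split, and the result is $(c,q_1\vee q_2)$.
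\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $K=L^{O(1)}$ be a positive integer with $|U|\le Kr$ in every sequence, and put $M=(KL)^2$. For each sequence, and each $J\subseteq U$ with $|J|\le r/M$ and $|\cl(J)|\le r$, list the set
\[
\cl(J)\ \cup\ \bigcup\bigl\{\cl(u):u\in U,\ |\cl(u)\setminus\cl(J)|\le M\bigr\}.
\]
It has size at most $r+MKr$. There are at most $(eKM)^{r/M}=2^{O(r/L)}$ choices of $J$.

In the good sequence, start with $J=\varnothing$. While some $u\in S\cap U$ has $|\cl(u)\setminus\cl(J)|>M$, add it to $J$. Since $\cl(J)\subseteq S$, this stops after at most $r/M$ additions. The set listed for the final $J$ contains $\cl(S\cap U)$, which is $S$ by Lemma~\ref{lem:closure}.
\end{proof}

\section{Lower Bounds without Weights}

\subsection{Junctions}

A \emph{junction} is a relation $J\subseteq\{0,1\}^3$ that contains $000$, $110$ and $101$, and none of $100$, $010$ and $001$.

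Take a multicolored clique instance with classes $V_1,\dots,V_t$, each padded with isolated vertices to size $2^\ell$, where $1\le\ell=O(\log N)$. By a \emph{tree} we mean a complete binary tree of depth $2\ell$, with the constraint $J(\text{parent},\text{left},\text{right})$ at every inner node. Its root and leaves are specified, unused leaves are the constant $0$, and its other nodes are fresh variables. By induction on the depth, the root is $0$ if all leaves are $0$, and the root is $1$ if exactly one leaf is $1$.

The formula $F_J$ has a variable for each vertex, and for each edge between two classes. It consists of the following trees.
\begin{itemize}
\item For $i<j$, a tree whose root is the constant $1$ and whose leaves are the edges between $V_i$ and $V_j$.
\item For $i\ne j$ and $v\in V_i$, a tree whose root is $v$ and whose leaves are the edges from $v$ to $V_j$.
\end{itemize}

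\begin{lemma}\label{lem:junction}
If there is a multicolored clique, then $F_J$ has a solution with $\binom t2$ true edges in which all but $O(t^2\ell)$ constraints read $000$. Conversely, a solution with at most $\binom t2$ true edges yields a multicolored clique.
\end{lemma}

\begin{proof}
Given a clique, set to $1$ its vertices, its edges, and the paths to these edges in all trees. This gives $3\binom t2$ paths, at most one in each tree.

Conversely, every pair of classes has a true edge, and hence exactly one. If $v\in V_i$ is an endpoint of a true edge, then $v$ is true. So for every $j\ne i$, the true edge between $V_i$ and $V_j$ ends in $v$. The true edges therefore form a clique.
\end{proof}

\subsection{Boolean Balls with an Arbitrary Center}

\begin{proof}[Proof of Theorem~\ref{thm:bool}(a), hardness]
By Post's classification \cite{post,bcrv}, a finite Boolean language with no near-unanimity polymorphism defines one of
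\[
x\to(y\vee z),\qquad(y\wedge z)\to x,\qquad x\oplus y\oplus z\oplus u=0 .
\]
The usual statement allows equality constraints in the definition. They can be removed by substitution, since none of these relations has two identical coordinates. Exchanging $0$ and $1$ reduces the second case to the first.

In the first case, $(x\to y\vee z)\wedge(y\to x)\wedge(z\to x)$ is a junction, and two implications define equality. In the third case, $x\oplus y\oplus z\oplus0=0$ is a junction, and $x\oplus y\oplus y\oplus y=0$ defines equality.

Write $F_J$ with these definitions. Center its variables at $0$, and the auxiliary variables at a witness for $000$. Represent each constant $b$ by a variable centered at $b$. Attach to it $r+1$ equalities with fresh variables, centered at a solution with value $b$. This variable cannot change within radius $r$.

Attach to each edge variable $W$ equalities with fresh variables, centered at a fixed solution with value $0$. Let $\lambda\ge1$ be the least number of further changes that one such equality needs when the edge becomes true. Choose $W=O(t^2\ell)$ larger than the number of all other changes in the solution of Lemma~\ref{lem:junction}, and set $r=\binom t2\lambda W+W-1$.

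A clique gives a solution in the ball. A solution in the ball has at most $\binom t2$ true edges, so it gives a clique. Lemma~\ref{lem:hard} applies.
\end{proof}

\subsection{Boolean Balls Centered at Zero}\label{sec:mohard}

\begin{proof}[Proof of Theorem~\ref{thm:bool}(b), hardness]
Let $\Gamma$ be neither zero-valid, nor Horn, nor mergeable. Fix $R\in\Gamma$ that contains $(c,p),(c,0),(c',p'),(c',0)$ but not $(c,p\wedge p')$.

\emph{Constants.} Take a tuple of a relation that is not zero-valid. Put a variable $z_1$ at its ones and a fresh variable at its zeros, and do this $r+1$ times. Every solution of size at most $r$ then has $z_1=1$.

Next, in $R$, put $z_1$ at the ones of $c$, a variable $z_0$ at the ones of $p\wedge p'$, and a fresh variable elsewhere. Doing this $r+1$ times forces $z_0=0$. Both gadgets are satisfied when $z_1=1$ and their other variables are $0$. So we may use constants at the cost of one true variable.

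\emph{A five-variable relation.} In the core of $R$, put $1,0,u,u'$ at the positions where $(c,c')$ reads $11,00,10,01$, respectively. In the petal, put $x,y,z,0$ where $(p,p')$ reads $11,10,01,00$. The resulting relation $Q(u,u',x,y,z)$ satisfies
\[
10\,110,\quad10\,000,\quad01\,101,\quad01\,000\ \in Q,\qquad10\,100\notin Q .
\]

\emph{Case 1: $10\,101\in Q$, or $R$ is closed under $\vee$.} Let $\Phi(x,y,z)$ be $Q(1,0,x,y,z)$ in the first situation and $Q(1,z,x,y,z)$ in the second. Then $\Phi$ contains $000,110,101$ but not $100$. If it contains neither $010$ nor $001$, it is a junction. Otherwise $\Phi(x,y,0)$ or $\Phi(x,0,y)$ is the implication $x\to y$, and $\Phi(x,y,z)\wedge(y\to x)\wedge(z\to x)$ is a junction.

Call this junction $J$. It uses no auxiliary variables. Take $F_J$, and attach to each edge variable $e$ a total of $W$ constraints $J(e,y,0)$, each with a fresh $y$. Choose $W=O(t^2\ell)$ larger than the size of the solution in Lemma~\ref{lem:junction}, counting $z_1$, and set $r=\binom t2W+W-1$. Each true edge forces $W$ further true variables. By Lemma~\ref{lem:junction}, a solution of size at most $r$ exists exactly when a clique does.

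\emph{Case 2: $10\,101\notin Q$, and $R$ is not closed under $\vee$.} Take two tuples of $R$ whose join is not in $R$. Put constants where they agree, and $u$ or $u'$ according to which of them has a $1$ where they differ. This relation contains $10$ and $01$ but not $11$. Since $\Gamma$ is not Horn, the same construction for $\wedge$ gives a relation that contains $10$ and $01$ but not $00$. Together they define $u\ne u'$.

Let $Q^*=Q(u,u',x,y,z)\wedge Q(u',u,x,z,y)$. It contains the four tuples of $Q$ listed above. When $x=1$, it forces $y=1$ if $uu'=10$, and $z=1$ if $uu'=01$.

Encode a vertex of each class by $\ell$ bits, each represented by a pair $u\ne u'$. For $i<j$, take a complete binary tree of depth $2\ell$ whose root is the constant $1$. Its inner levels correspond to the bits of classes $i$ and $j$. Impose $Q^*$ on each inner node and its children, using the pair $(u,u')$ of that level. The leaves correspond to $V_i\times V_j$. Replace those that are not edges by the constant $0$.

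In a solution, the path selected by the bits is true in every tree, so the encoded vertices form a clique. Conversely, a clique gives a solution in which only these paths, one variable per bit, and $z_1$ are true. Take $r=O(t^2\ell)$ to be its size. In both cases Lemma~\ref{lem:hard} applies.
\end{proof}

\subsection{The Promise Version}

\begin{proof}[Proof of Theorem~\ref{thm:promise}]
A satisfiability test solves the promise problem. So suppose that satisfiability is not in P. Let $C\subseteq D$ be the image of an endomorphism of $\Gamma$, chosen as small as possible. Every endomorphism of the restriction $\Gamma|_C$ is then an automorphism.

We use the dichotomy theorem of Bulatov and Zhuk \cite{bulatov,zhuk} in the form conjectured in \cite{bjk}. It says that the idempotent polymorphisms of $\Gamma|_C$ act as projections on a two-element quotient of a subalgebra. Thus there are disjoint nonempty sets $B_0,B_1\subseteq C$ such that
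\[
(B_0\times B_0\times B_0)\cup(B_1\times B_1\times B_0)\cup(B_1\times B_0\times B_1)
\]
is definable with constants over $\Gamma|_C$. As before, equality constraints are not needed.

Fix $b_0\in B_0$ and $b_1\in B_1$. Take $F_J$ for $J=\{000,110,101\}$. Replace $J$ by the relation above, and the constants $0,1$ by $b_0,b_1$. Represent each constant $a\in C$ by a variable $z_a$, and impose on these variables all $\Gamma$-constraints satisfied by $z_a\mapsto a$. Center $z_a$ at $a$, the variables of $F_J$ at $b_0$, and the auxiliary variables at a witness for $(b_0,b_0,b_0)$. By Lemma~\ref{lem:junction}, a clique gives a solution within distance $r=O(t^2\ell)$.

Conversely, take any solution and map it into $C$ by the endomorphism. On the variables $z_a$ it induces an automorphism of $\Gamma|_C$. After applying the inverse, every constant has its intended value. Mapping $B_0$ to $0$ and $B_1$ to $1$ now gives a solution of $F_J$. For this $J$, a tree with root $1$ has exactly one true leaf. So there are exactly $\binom t2$ true edges, and a clique exists. Lemma~\ref{lem:hard} completes the proof.
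\end{proof}

\end{document}
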